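# The Price of Nested Principal Components in Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) returns one chain of subspaces that fits Euclidean data optimally in every dimension. The Space Form PCA of Tabaghi *et al.* keeps this property in hyperbolic space by charging $\sinh^2 r$ for a residual $r$, a penalty that grows exponentially. We determine how much of the property survives under the usual squared geodesic distance. (1) In the hyperbolic plane, the best factor within which a chain can be guaranteed to approximate all the optima is exactly $(1+\sqrt3)/2$. More generally, we find the exact trade-off between any two target dimensions in any ambient dimension. (2) As the ambient dimension grows, the best factor tends to $4$, and to $e$ for random chains. These last two lower bounds hold for every penalty of subexponential growth. We also show that Space Form PCA, and every method anchored at the Fréchet mean, can lose an unbounded factor on three weighted points.

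**Index Terms:** principal geodesic analysis, hyperbolic space, nested optimality, lower bounds.

## I. Introduction

For points in a Euclidean space, PCA finds the affine subspace of each dimension with the least mean squared residual [1]. These subspaces are nested: the best line contains the mean, the best plane contains the best line, and so on. One ordered list of components therefore serves every target dimension.

Curvature breaks this property. Principal geodesic analysis (PGA) and its variants replace lines by geodesics [2], but already on a sphere the best geodesic can miss the Fréchet mean [3]. Most methods impose nestedness by construction, without a bound on what the constraint costs.

Tabaghi, Khanzadeh, Wang, and Mirarab change the objective instead [4]. They call a cost *proper* if it has a consistent centroid and nested minimizers. Their Space Form PCA (SFPCA) rests on the fact that the distortions $\sin^2 r$ and $\sinh^2 r$ are proper in spherical and hyperbolic spaces, respectively. See [5] for an earlier spherical version and [6] for a treatment that is continuous in the curvature. The hyperbolic distortion gives exponential weight to distant points, which [4] offers as a possible reason for its mixed results on phylogenetic data. This raises a question: *how close to proper can a milder distortion be, and in particular the standard distortion $r^2$?*

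We answer with sharp constants. To our knowledge, no quantitative worst-case bound was known in either direction. Section II defines the price of nestedness. Section III solves the problem for two target dimensions, and hence for the hyperbolic plane. Section IV treats all dimensions together and shows that a factor below $4$ requires an exponentially growing distortion. Section V compares existing algorithms with these limits. The Appendix contains the proofs.

### A. Preliminaries and Notations

Let $[m]=\{1,\dots,m\}$. On $\mathbb R^{D+1}$, with basis $e_0,\dots,e_D$, let $[x,y]=-x_0y_0+\sum_{i\ge1}x_iy_i$. Hyperbolic space of curvature $-1$ is $\mathbb H^D=\{x:[x,x]=-1,\ x_0>0\}$, with $\cosh d(x,y)=-[x,y]$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm.

A $K$-dimensional *subspace* $S$ is a nonempty intersection of $\mathbb H^D$ with a linear space of dimension $K+1$. These are the hyperbolic affine subspaces of [4]. A vector $h$ is *normal* to $S$ if $[h,y]=0$ for all $y\in S$. The normals form a space of dimension $D-K$ on which $[\cdot,\cdot]$ is positive definite.

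Let $K<D$, and let $\mathcal P_S$ be the nearest-point projection. Every $x\in\mathbb H^D$ can be written as
$$x=\cosh d(x,S)\,\mathcal P_S(x)+\sinh d(x,S)\,\xi \tag{1}$$
for a unit normal $\xi$. Consequently,
$$\sinh d(x,S)=\max\{|[x,h]|: h\text{ a unit normal of }S\}, \tag{2}$$
$$\cosh d(x,y)=\cosh d(x,S)\,\cosh d(\mathcal P_S(x),y)\qquad (y\in S). \tag{3}$$
A *flag* is a chain $F_0\subset F_1\subset\dots\subset F_D=\mathbb H^D$ of subspaces with $\dim F_K=K$.

## II. Nested Optimality — Revisited

A *distortion* is a continuous nondecreasing function $f:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A *data set* consists of finitely many points $x_n$ with weights $w_n>0$. We let
$$\operatorname{cost}(S)=\sum_n w_n\,f\big(d(x_n,S)\big),\qquad \operatorname{opt}_K=\min_{\dim S=K}\operatorname{cost}(S).$$
The minimum exists because the subspaces meeting a closed ball form a compact family, and the cost tends to its supremum as $S$ leaves every ball. Weights are only a convenience. Rounding them to rationals and repeating points changes all cost ratios by a factor arbitrarily close to $1$.

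**Definition 1.** The *price of nestedness* $\rho_D(f)$ is the infimum of all $\rho$ such that every data set in $\mathbb H^D$ has a flag with $\operatorname{cost}(F_K)\le\rho\operatorname{opt}_K$ for all $K$.

**Example 1.** By [4], $\rho_D(\sinh^2 r)=1$. For $f(r)=r^2$, the analogous price is $1$ in Euclidean space. On spheres, with antipodal pairs as the zero-dimensional subspaces, it is at most $\pi^2/4$. The SFPCA flag achieves this bound because $4r^2/\pi^2\le\sin^2r\le r^2$ on $[0,\pi/2]$. No such two-sided comparison holds between $r^2$ and $\sinh^2r$.

**Definition 2.** A distortion $f$ is *tempered* if $u\mapsto f(\operatorname{asinh}\sqrt u)$ is concave. It is *subexponential* if $\liminf_{r\to\infty}r^{-1}\log f(r)=0$.

**Claim 1.** For $0<a\le2$, the distortion $r^a$ is tempered and subexponential.

For these powers, rescaling extends our results to every constant negative curvature.

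## III. Nesting Two Subspaces

### A. Subspaces and the projection operator

Two subspaces can be nested by moving either one. We first move the smaller into the larger.

**Proposition 1.** For every subspace $S'$ and all $x,y\in\mathbb H^D$,
$$\sinh^2d\big(x,\mathcal P_{S'}(y)\big)\le\sinh^2d(x,y)+\sinh^2d(x,S'). \tag{4}$$
The map $\mathcal P_{S'}$ sends each subspace $S$ into a subspace of $S'$ of dimension at most $\dim S$. If $f$ is tempered and $\dim S\le\dim S'$, then $S'$ contains a subspace of dimension $\dim S$ whose cost is at most $\operatorname{cost}(S)+\operatorname{cost}(S')$.

Moving the larger subspace is harder, because distinct geodesics diverge exponentially. However, a geodesic can be moved onto any point while keeping one of its two ideal endpoints. The analysis of this move uses a scalar inequality.

**Claim 2.** Let $\phi(u)=\operatorname{asinh}^2\sqrt u$. For all $A,Y\ge0$,
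$$\phi(A)+\phi(Y)-\phi(A+Y)\ \ge\ \frac23\,\phi\Big(\frac{AY}{1+A+Y}\Big).$$

**Proposition 2.** Let $\gamma$ be a geodesic, $\mu$ a point, and $q=\mathcal P_\gamma(\mu)$. Let $\gamma_+$ and $\gamma_-$ be the complete geodesics through $\mu$ and the respective ideal endpoints of $\gamma$. For all $x\in\mathbb H^D$ and $0\le\lambda\le2/3$,
$$d(x,q)^2+\lambda\big(d(x,\gamma_+)^2+d(x,\gamma_-)^2\big)\le(1+\lambda)\,d(x,\mu)^2+d(x,\gamma)^2. \tag{5}$$

### B. Minimum distortion pairs

Throughout this subsection, $f(r)=r^2$.

*1) Review of existing work.* PGA [2], exact PGA [7], [8], and HoroPCA [9] pass their first geodesic through the Fréchet mean. Huckemann and Ziezold fit the geodesic first and then take the best point on it [3]; the asymptotic theory of such descriptors is developed in [10]. Each approach is optimal in one dimension and leaves the loss in the other unquantified. In clustering, the corresponding problem for two sizes of $k$-median solutions is solved in [11].

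*2) The exact trade-off.* Our extremal data consist of one point and a light, distant ring.

**Example 2.** Let $1\le L<D$ and $b,R>0$. Let $U=-U$ be a finite nonempty set of unit vectors in $\operatorname{span}(e_1,\dots,e_L)$. Place

- weight $1$ at $y=\cosh(1)\,e_0+\sinh(1)\,e_{L+1}$;
- weight $b/(|U|R^2)$ at $x_u=\cosh(R)\,e_0+\sinh(R)\,u$, for each $u\in U$.

Let $\omega$ be the largest fraction of $U$ that lies in one affine hyperplane of $\operatorname{span}(e_1,\dots,e_L)$. If $L=1$, there are three data points and $\omega=1/2$. If $L\ge2$, then $M$ generic unit vectors and their negatives give $\omega\le L/M$, which can be made arbitrarily small.

**Proposition 3.** In Example 2:

1. We have $\operatorname{opt}_L\le1$ and $\operatorname{opt}_0\le b(1+1/R)^2$, and every point $p$ has $\operatorname{cost}(p)\ge b+d(p,y)^2$.
2. Fix $b$, $U$, and $t<1$. As $R\to\infty$, every $L$-dimensional subspace within distance $t$ of $y$ has cost at least $(1-\omega)b-o(1)$, uniformly in the subspace.

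**Theorem 1.** Let $0\le K<L<D$ and $\alpha,\beta\ge1$. Every data set in $\mathbb H^D$ has subspaces $S\subset S'$ of dimensions $K$ and $L$ with
$$\operatorname{cost}(S)\le\alpha\operatorname{opt}_K,\qquad \operatorname{cost}(S')\le\beta\operatorname{opt}_L$$
if and only if
$$(\alpha-1)\,\beta\ \ge\ \begin{cases}1/2,&(K,L)=(0,1),\\ 1,&\text{otherwise.}\end{cases}$$

Setting $\alpha=\beta$ gives the following.

**Corollary 1.** In the hyperbolic plane, $\rho_2(r^2)=(1+\sqrt3)/2$. For every pair of dimensions other than $(0,1)$, the best common factor is $(1+\sqrt5)/2$.

Now sum (5) over the data, with $\lambda=1/2$ and optimal $\mu,\gamma$, and use $\operatorname{cost}(\gamma_\pm)\ge\operatorname{opt}_1$. This gives a guarantee for the approach of [3]. It is sharp by Theorem 1 with $\beta=1$.

**Corollary 2.** Every optimal geodesic contains a point of cost at most $\frac32\operatorname{opt}_0$, namely the projection of the Fréchet mean. The constant $\frac32$ cannot be lowered for any $D\ge2$.

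## IV. Nesting All Subspaces

### A. Flags and bid sets

We will show that the worst case for flags is described exactly by the online bidding problem, which we state in finite form.

**Definition 3.** Let $0\le c_1\le\dots\le c_m$. A *bid set* is a set $I\subseteq[m]$ that contains $m$. Its payment for a target $j\in[m]$ is
$$\operatorname{pay}_I(j)=\sum_{i\in I,\ i\le j^+}c_i,\qquad\text{where } j^+=\min\{i\in I:i\ge j\}.$$

**Claim 3** (Chrobak *et al.* [11, Theorem 4]). There is always a bid set with $\operatorname{pay}_I(j)\le4c_j$ for all $j$, and a random bid set with $\mathbb E\operatorname{pay}_I(j)\le e\,c_j$ for all $j$. Neither constant can be lowered uniformly in $m$, even for $c_j=j$.

A quantitative form of the standard lower bound argument gives a rate.

**Claim 4.** If $c_j=\exp(jm^{-2/3})$, then every bid set has $\max_j\operatorname{pay}_I(j)/c_j\ge4-80m^{-2/3}$.

Repeated projection turns any bid set into a flag.

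**Proposition 4.** Let $f$ be tempered, $m=D$, and $c_j=\operatorname{opt}_{D-j}$. For every bid set $I$, there is a flag with $\operatorname{cost}(F_{D-j})\le\operatorname{pay}_I(j)$ for all $j$.

Conversely, for any prescribed costs there are data on which no flag does appreciably better than a bid set.

**Proposition 5.** Let $f$ be subexponential, $0<c_1\le\dots\le c_m$, and $0<\delta<1$. Let $0=r_0<r_1<\dots<r_m$ be integers with $r_1+\dots+r_m\le D$. There is a data set in $\mathbb H^D$ such that:

1. $\operatorname{opt}_{D-r_j}\le c_j$ for all $j\in[m]$;
2. every flag has a bid set $I$ with $\operatorname{cost}(F_K)\ge(1-\delta)\operatorname{pay}_I(j)$ for all $j\in[m]$ and $K<D-r_{j-1}$.

The construction uses two effects. First, by (2), a large residual is essentially the logarithm of a linear form, so a subspace that misses a distant group of points by a fixed angle pays nearly the full price of that group. Second, the $m$ good subspaces have normal spaces that are linearly independent but almost nested. Combining several cheap ones therefore cannot imitate an expensive one.

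### B. Minimum distortion flags

*1) Review of existing work.* Backward methods remove one dimension at a time [12]. Pennec minimizes the residual accumulated along a flag [13]. Szwagier and Pennec convert general subspace objectives into flag objectives [14], addressing a question of Lerman and Maunu [15]. These methods produce nested subspaces, but do not give a worst-case factor against the unconstrained optimum in each dimension.

Such factors are known in clustering. Chrobak *et al.* [11] and Lin *et al.* [16] obtain them by doubling, and our proof of Proposition 4 follows their scheme. The idea of encoding a bidding instance to prove a lower bound also appears in [11], for the size of incremental medians. Arutyunova and Röglin determine exact prices for several hierarchical clustering objectives [17]. The new ingredients here are the geometric ones, Propositions 1 and 5.

*2) The exact price.*

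**Theorem 2.** Let $f$ be a distortion.

1. If $f$ is tempered, every data set has a flag with $\operatorname{cost}(F_K)\le4\operatorname{opt}_K$ for all $K$. It also has a random flag with $\mathbb E\operatorname{cost}(F_K)\le e\operatorname{opt}_K$ for all $K$.
2. If $f$ is subexponential, then $\rho_D(f)\ge4-O(D^{-1/3})$, with an absolute implied constant. Random flags cannot guarantee any constant below $e$ for all $D$.

For each fixed $s$, the limiting lower bounds $4$ and $e$ persist if $F_{K+s}$, rather than $F_K$, is compared with $\operatorname{opt}_K$.

**Corollary 3.** For $0<a\le2$, we have $\sup_D\rho_D(r^a)=\lim_{D\to\infty}\rho_D(r^a)=4$.

**Corollary 4.** If $\sup_D\rho_D(f)<4$, then $f(r)\ge e^{ar}$ for some $a>0$ and all large $r$.

Thus exponential growth, as in the SFPCA distortion, is necessary even if nested optimality is relaxed by a factor of $3.99$.

**Remark 1.** The upper bounds start from optimal subspaces and make no claim about running time. The lower bounds hold regardless of computational power. We do not determine $\rho_D(r^2)$ for individual $D\ge3$, or the exact spherical price.

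## V. Worst-Case Results for Existing Algorithms

We compare three standard ways of building a flag, measuring each by $f(r)=r^2$. Call a flag *backward greedy* if each $F_K$ minimizes the cost of the original data among the $K$-dimensional subspaces of $F_{K+1}$.

**Theorem 3.**

1. On three weighted points in $\mathbb H^2$, the best geodesic through the Fréchet mean can cost an arbitrarily large multiple of $\operatorname{opt}_1$.
2. On three weighted points in $\mathbb H^2$, the SFPCA centroid can cost an arbitrarily large multiple of $\operatorname{opt}_0$.
3. If $m(m+1)/2\le D$, backward greedy flags in $\mathbb H^D$ cannot guarantee any factor below $m$.

Part 1 applies to PGA, exact PGA, and HoroPCA. By Corollary 1, the data in parts 1 and 2 have a flag within a factor $1.367$ of both optima.

**Remark 2.** Large residuals are essential to part 2. If an optimal $K$-dimensional subspace has all residuals at most $t$, comparing $r^2$ with $\sinh^2r$ shows that SFPCA is within a factor $(\sinh t/t)^2$ in dimension $K$.

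## Appendix

### 1) Claim 1

At $u=\sinh^2r$, we have $\phi'(u)=2r/\sinh2r$, which is decreasing. Hence $\phi$ is concave, and so is $\phi^{a/2}$. Subexponential growth is clear. ∎

### 2) Claim 2

Write $\sigma=1-c^2$. Direct integration gives $\int_0^1(1+\sigma u)^{-1}dc=2r/\sinh2r$ at $u=\sinh^2r$. Therefore
$$\phi(u)=\int_0^1\sigma^{-1}\log(1+\sigma u)\,dc .$$
Let $Z=AY/(1+A+Y)$. We may assume $Z>0$. Then
$$\frac{(1+\sigma A)(1+\sigma Y)}{1+\sigma(A+Y)}=1+k\sigma Z,\qquad k=\frac{\sigma(1+A+Y)}{1+\sigma(A+Y)}.$$
Since $Z\le A+Y$, we have $\sigma(1+Z)/(1+\sigma Z)\le k\le1$. Concavity gives $\log(1+k\sigma Z)\ge k\log(1+\sigma Z)$, so
$$\phi(A)+\phi(Y)-\phi(A+Y)\ge\int_0^1\frac{1+Z}{1+\sigma Z}\log(1+\sigma Z)\,dc .$$
Put $Z=\sinh^2r$ and substitute $c=\tanh s/\tanh r$, so that $1+\sigma Z=\cosh^2r/\cosh^2s$. The integral equals
$$2\coth r\int_0^r\log\frac{\cosh r}{\cosh s}\,ds=2\coth r\int_0^rs\tanh s\,ds\ \ge\ \frac23r^2 .$$
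The last step uses $\tanh s\ge(s/r)\tanh r$ on $[0,r]$. ∎

### 3) Claim 4

Let $\eta=m^{-2/3}$, $\rho=\max_j\operatorname{pay}_I(j)/c_j\ge1$, and $\sigma=\rho e^\eta$. If $\sigma\ge4$, then $\rho\ge4-4\eta$. Otherwise write $\sigma=4\cos^2\theta$ with $0<\theta<\pi/3$.

Let $I=\{i_1<\dots<i_n\}$ and $s_t=c_{i_1}+\dots+c_{i_t}$, with $s_0=0$. The targets $1$ and $i_t+1$ give
$$s_1\le\sigma,\qquad s_{t+1}\le\sigma(s_t-s_{t-1})\quad(1\le t<n).$$
Thus $e^{\eta m}\le s_n\le4^n$, so $n\ge m^{1/3}/\log4$.

The ratios $u_t=s_t/s_{t+1}<1$ satisfy $u_0=0$ and $\sigma u_t(1-u_{t-1})\ge1$. We show by induction, for $0\le t<n$, that
$$(t+1)\theta<\pi\quad\text{and}\quad u_t\ge\frac{\sin t\theta}{2\cos\theta\,\sin(t+1)\theta}.$$
This holds for $t=0$. The statement for $t-1$ gives
$$0<1-u_{t-1}\le\frac{\sin(t+1)\theta}{2\cos\theta\,\sin t\theta}.$$
Hence $\sin(t+1)\theta>0$, which forces $(t+1)\theta<\pi$. The bound on $u_t$ follows from $\sigma u_t(1-u_{t-1})\ge1$.

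Therefore $n\theta<\pi$, and $4-\sigma\le4\theta^2\le4\pi^2(\log4)^2\eta<76\eta$. Finally, $\rho\ge\sigma-4\eta\ge4-80\eta$. ∎

### 4) Proposition 1

We may assume $S'\ne\mathbb H^D$. Let $a=d(x,S')$, $b=d(y,S')$, and $P=\cosh d(x,\mathcal P_{S'}(y))\ge\cosh a$. Apply (1) to $x$ and $y$, and use (3) and the Cauchy–Schwarz inequality on the normal space. This gives
$$\cosh d(x,y)\ge P\cosh b-\sinh a\sinh b\ge\sqrt{P^2-\sinh^2a},$$
where the second step minimizes over $b$. Squaring proves (4).

By (1), $\mathcal P_{S'}$ is the linear Lorentz-orthogonal projection onto $\operatorname{span}S'$, followed by a rescaling. So the image of $S$ lies in a subspace of $S'$ of dimension at most $\dim S$. If $\dim S\le\dim S'$, enlarge it to a subspace $\tilde S\subseteq S'$ of dimension $\dim S$. Taking $y=\mathcal P_S(x)$ in (4) gives
$$\sinh^2d(x,\tilde S)\le\sinh^2d(x,S)+\sinh^2d(x,S').$$
For tempered $f$, the function $f(\operatorname{asinh}\sqrt u)$ is nondecreasing and subadditive. Apply it and sum over the data. ∎

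### 5) Proposition 2

Choose coordinates with $q=e_0$ and $\gamma\subset\operatorname{span}(e_0,e_1)$. Then $\mu_1=0$. Let $A=x_1^2$, $Y=\sum_{i\ge2}x_i^2$, and $Z=AY/(1+A+Y)$. Since $\mu$ lies in the hyperplane with normal $e_1$, equation (2) gives
$$d(x,q)^2=\phi(A+Y),\qquad d(x,\gamma)^2=\phi(Y),\qquad d(x,\mu)^2\ge\phi(A). \tag{6}$$

The vectors $v_\pm=(e_0\pm e_1)/\mu_0-\mu$ are unit tangents of $\gamma_\pm$ at $\mu$. Let $\chi=\cosh d(x,\mu)$ and $a_\pm=[x,v_\pm]/\chi\in(-1,1)$. Then
$$\cosh^2d(x,\gamma_\pm)=\chi^2(1-a_\pm^2),\qquad 1-a_\pm=\frac{x_0\mp x_1}{\chi\mu_0}.$$
With $\nu=(a_++a_-)/2$, we obtain
$$(1-a_+)(1-a_-)=(1-\nu)^2\,\frac{x_0^2-x_1^2}{x_0^2},\qquad(1+a_+)(1+a_-)\le(1+\nu)^2.$$
Multiplying these, and using $(1-\nu^2)^2\le1$,
$$(1-a_+^2)(1-a_-^2)\le\frac{1+Y}{1+A+Y}=\frac{1+Z}{1+A}. \tag{7}$$
Let $h_\pm=-\frac12\log(1-a_\pm^2)$ and $h=\frac12\log\frac{1+A}{1+Z}$. All three are nonnegative, and (7) says that $h_++h_-\ge h$.

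Define $\Psi(\log\cosh r)=r^2$ for $r\ge0$, and $\Psi=0$ on the negative axis. The derivative $2r\coth r$ is positive and increasing, so $\Psi$ is convex and nondecreasing. For $t\ge0$, let $J(v,t)=\Psi(v)-\Psi(v-t)$. This function is nondecreasing in both arguments. It is concave in $t$ and vanishes at $t=0$, so it is subadditive in $t$.

Let $g_\pm=d(x,\mu)^2-d(x,\gamma_\pm)^2=J(\log\chi,h_\pm)$. Since $\chi^2\ge1+A$,
$$g_++g_-\ge J(\log\chi,h)\ge J\big(\tfrac12\log(1+A),h\big)=\phi(A)-\phi(Z).$$
By (6) and Claim 2,
$$(1-\lambda)\,d(x,\mu)^2+\lambda(g_++g_-)\ge\phi(A)-\lambda\phi(Z)\ge\phi(A+Y)-\phi(Y).$$
The last expression is $d(x,q)^2-d(x,\gamma)^2$. Rearranging gives (5). ∎

### 6) Proposition 3

The subspace $S_\circ=\mathbb H^D\cap\operatorname{span}(e_0,\dots,e_L)$ contains the ring and is at distance $1$ from $y$, so it has cost $1$. The point $y$ has cost at most $b(1+1/R)^2$. For any point $p$, we have $d(p,x_u)+d(p,x_{-u})\ge2R$, so the ring contributes at least $b$. This proves part 1.

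Suppose part 2 fails along a sequence $R_n\to\infty$ with subspaces $S_n$. By compactness, we may assume $S_n\to S$. Since $d(y,S)\le t<1$, we have $S\ne S_\circ$. So $S$ has a unit normal $h$ that is not normal to $S_\circ$, and $h$ is a limit of unit normals $h_n$ of $S_n$.

The affine function $u\mapsto[e_0+u,h]$ is not identically zero on $\operatorname{span}(e_1,\dots,e_L)$. It therefore vanishes on at most a fraction $\omega$ of $U$. For every other $u\in U$, the quantity $|[x_u,h_n]|/\cosh R_n$ has a positive limit, so $d(x_u,S_n)\ge R_n-O(1)$ by (2). Hence $\liminf\operatorname{cost}(S_n)\ge(1-\omega)b$, a contradiction. ∎

### 7) Proposition 4

Let $I=\{i_1<\dots<i_n\}$ and $i_0=0$. Starting from $F_D$, apply Proposition 1 to an optimal subspace of dimension $D-i_t$ and to $F_{D-i_{t-1}}$. This gives $F_{D-i_t}\subset F_{D-i_{t-1}}$ of cost at most $c_{i_1}+\dots+c_{i_t}$. Complete the chain to a flag. If $i_{t-1}<j\le i_t$, then $F_{D-j}\supseteq F_{D-i_t}$, so its cost is at most $\operatorname{pay}_I(j)$. ∎

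### 8) Proposition 5

Increasing $r_m$ strengthens part 1 and leaves part 2 unchanged, so assume $\sum_jr_j=D$. Let $\eta=\delta/3$, $\Lambda=\sum_jc_j$, and $g(t)=f(\operatorname{asinh}t)$.

*Coordinates.* Split $z\in\mathbb R^D$ into blocks $z_j\in\mathbb R^{r_j}$. Let $Tz=\sum_jz_j\in\mathbb R^{r_m}$, where each block is padded with trailing zeros. For an $\varepsilon>0$ chosen below, let $Q=(T^\top T+\varepsilon^2\,\mathrm{Id})^{1/2}$. Write vectors of $\mathbb R^{D+1}$ as $h=(h_0,Qz)$. For $u\in\mathbb R^D$, let $x(u)$ be the point of $\mathbb H^D$ whose last $D$ coordinates are $Q^{-1}u$. Then
$$[h,h]=|Tz|^2+\varepsilon^2|z|^2-h_0^2,\qquad[x(u),h]=\langle u,z\rangle-x_0(u)\,h_0. \tag{8}$$

*Parameters.* Fix an integer $M\ge D/\eta$. For each $j$, choose a set $U_j$ of $M$ vectors of norm at most $1$, supported on block $j$, any $r_j$ of which are linearly independent. Points on the moment curve will do. By compactness, there is $\tau\in(0,1]$ such that, for every $j$ and $z$, all but at most $r_j-1$ vectors $u\in U_j$ satisfy
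$$|\langle u,z\rangle|\ge\tau|z_j|. \tag{9}$$

Next choose $R\ge4m/\tau$ with
$$g\Big(\frac{\tau R}{4m}\Big)\ge(1-\eta)\,g(R). \tag{10}$$
Such an $R$ exists. Otherwise, iterating the reverse inequality would bound $g(R)$ below by a positive power of $R$ for all large $R$, and $f$ would not be subexponential.

Finally, choose $\kappa>0$ with $D\Lambda\,g(\kappa)/g(1)\le\eta c_1$, and let $\varepsilon=\kappa/(4\sqrt D)$.

*Data.* There are three kinds of points:

- group $j$ consists of the points $x(Ru)$ for $u\in U_j$, each of weight $c_j/(Mg(R))$;
- the guards are the points $x(\kappa u)$ for the $D$ standard basis vectors $u$, each of weight $\Lambda/g(1)$;
- the origin $x(0)$ has weight $\Lambda/g(1/X)$, where $X$ is the largest zeroth coordinate of a data point.

*Good subspaces.* Let $S_j$ have normal space $\{(0,Qz):z\text{ supported on block }j\}$, so that $\dim S_j=D-r_j$. Its unit normals satisfy $|z|=|Tz|\le1$. By (2) and (8), $S_j$ contains the origin and every group other than $j$. Moreover, $\sinh d(\cdot,S_j)$ is at most $R$ on group $j$ and at most $\kappa$ on the guards. Hence $\operatorname{cost}(S_j)\le(1+\eta)c_j$.

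*Arbitrary subspaces.* Suppose $\operatorname{cost}(S)<\Lambda$, and let $h=(h_0,Qz)$ be a unit normal of $S$. The weight of the origin forces $|h_0|<1/X$. So every data point $x(u)$ satisfies
$$\sinh d(x(u),S)\ge|\langle u,z\rangle|-1. \tag{11}$$
Each guard has $\sinh d(\cdot,S)<1$, so every coordinate of $z$ is below $2/\kappa$ in absolute value. Thus $\varepsilon|z|<1/2$, and (8) gives
$$|Tz|>1/2. \tag{12}$$

For such $S$, let $B(S)$ be the set of indices $j$ for which some unit normal has $|z_j|\ge1/(2m)$. If $\operatorname{cost}(S)\ge\Lambda$, let $B(S)=[m]$. We verify three properties, each of which is immediate when $\operatorname{cost}(S)\ge\Lambda$.

(a) *If $S\subseteq S'$, then $B(S')\subseteq B(S)$.* Indeed, $\operatorname{cost}(S')\le\operatorname{cost}(S)$, and every normal of $S'$ is a normal of $S$.

(b) *We have $\operatorname{cost}(S)\ge(1-\eta)^2\sum_{j\in B(S)}c_j$.* Let $j\in B(S)$. By (9) and (11), at least $(1-\eta)M$ points of group $j$ satisfy
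$$\sinh d(\cdot,S)\ge\frac{\tau R}{2m}-1\ge\frac{\tau R}{4m}.$$
By (10), the group contributes at least $(1-\eta)^2c_j$.

(c) *If $\dim S<D-r_{j-1}$, then $B(S)$ contains an index $i\ge j$.* The normal space has dimension greater than $r_{j-1}$, so some unit normal makes the first $r_{j-1}$ coordinates of $Tz$ vanish. The blocks $i<j$ affect only those coordinates. Hence (12) gives $1/2<|Tz|\le\sum_{i\ge j}|z_i|$, and one of these terms exceeds $1/(2m)$.

*From a flag to a bid set.* Given a flag, let $E_j=F_{D-r_{j-1}-1}$ and $i_j=\max B(E_j)$. By (c), $i_j\ge j$, so $I=\{i_1,\dots,i_m\}$ is a bid set. By (a), the sequence $i_j$ is nondecreasing, and every element of $I$ not exceeding $i_j$ lies in $B(E_j)$. These elements include all bids paid for target $j$. By (b), for $K<D-r_{j-1}$,
$$\operatorname{cost}(F_K)\ge\operatorname{cost}(E_j)\ge(1-\eta)^2\operatorname{pay}_I(j).$$
Divide all weights by $1+\eta$. Both parts follow, since $(1-\eta)^2/(1+\eta)\ge1-\delta$. ∎

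### 9) Theorem 1

*Sufficiency for $(0,1)$.* Let $\mu$ and $\gamma$ be optimal, and let $\lambda=1/(2\beta)$. Then $\lambda\le1/2$ and $1+\lambda\le\alpha$. Summing (5) over the data gives
$$\operatorname{cost}(q)+\lambda\big(\operatorname{cost}(\gamma_+)+\operatorname{cost}(\gamma_-)\big)\le\alpha\operatorname{opt}_0+2\lambda\beta\operatorname{opt}_1.$$
So either $\operatorname{cost}(q)\le\alpha\operatorname{opt}_0$, or one of $\gamma_\pm$ has cost at most $\beta\operatorname{opt}_1$. One of the pairs $(q,\gamma)$, $(\mu,\gamma_+)$, $(\mu,\gamma_-)$ therefore works.

*Sufficiency for other pairs.* If $\operatorname{opt}_K\le\beta\operatorname{opt}_L$, take an optimal $S$ and any $S'\supset S$. Otherwise take an optimal $S'$. Proposition 1 then gives $S\subset S'$ with
$$\operatorname{cost}(S)\le\operatorname{opt}_K+\operatorname{opt}_L\le(1+1/\beta)\operatorname{opt}_K\le\alpha\operatorname{opt}_K .$$

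*Necessity for $K=0$.* Suppose the stated inequality fails. In Example 2, choose $U$ with $(\alpha-1)\beta<1-\omega$. Then choose $b$ with $(\alpha-1)b<1$ and $(1-\omega)b>\beta$.

By Proposition 3, a point $p$ of cost at most $\alpha\operatorname{opt}_0$ has $d(p,y)^2\le(\alpha-1)b+o(1)$ as $R\to\infty$. For large $R$, every $L$-dimensional subspace through $p$ then costs more than $\beta\ge\beta\operatorname{opt}_L$.

*Necessity for $K\ge1$.* Let $D'=\min(D,K+L)>L$. For data in $\mathbb H^{D'}\subseteq\mathbb H^D$, projecting a nested pair onto $\mathbb H^{D'}$ increases no residual, by (4). The images can be enlarged to a nested pair of dimensions $K$ and $L$. So it suffices to work in $\mathbb H^{D'}$.

Suppose $(\alpha-1)\beta<1$, and choose $b>\beta$ with $\alpha b<1+b$. Apply Proposition 5 with $(c_1,c_2)=(1,b)$ and $(r_1,r_2)=(D'-L,D'-K)$, noting that $r_1+r_2\le D'$. Then $\operatorname{opt}_L\le1$ and $\operatorname{opt}_K\le b$.

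Every nested pair extends to a flag. If its bid set is $\{2\}$, then $\operatorname{cost}(S')\ge(1-\delta)b$. If its bid set is $\{1,2\}$, then $\operatorname{cost}(S)\ge(1-\delta)(1+b)$. For small $\delta$, each case violates one of the required bounds. ∎

### 10) Theorem 2

Part 1 follows from Proposition 4 and Claim 3.

For the lower bounds, fix $s\ge0$. Let $r_j=(s+1)j$, and let $m$ be the largest integer with $(s+1)m(m+1)/2\le D$. For $K=D-r_j$, we have $K+s<D-r_{j-1}$. On the data of Proposition 5, every flag therefore has a bid set such that, for all $j$,
$$\operatorname{cost}(F_{K+s})\ge(1-\delta)\operatorname{pay}_I(j),\qquad\operatorname{opt}_K\le c_j .$$
Take the costs of Claim 4 and let $\delta\to0$. The factor is at least $4-80m^{-2/3}$, which is $4-O(D^{-1/3})$ for fixed $s$.

Now take $c_j=j$. A random flag with factor $\rho$ yields a random bid set with factor $\rho/(1-\delta)$. By Claim 3, this is impossible for $\rho<e$ when $\delta$ is small and $m$ is large. ∎

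### 11) Theorem 3

For parts 1 and 2, use Example 2 with $D=2$ and $L=1$, and let $R\to\infty$ with $b$ fixed.

By Proposition 3, the Fréchet mean tends to $y$. Every geodesic through it then costs at least $b/2-o(1)$, while $\operatorname{opt}_1\le1$. Taking $b$ large proves part 1.

The SFPCA centroid $p$ minimizes
$$\sinh^2d(p,y)+\frac b{R^2}\big(p_0^2\cosh^2R+p_1^2\sinh^2R-1\big).$$
Comparing with the point $e_0$ gives $b\,(p_0^2-1)\cosh^2R\le R^2\sinh^2(1)$, so $p\to e_0$. By Proposition 3, $\operatorname{cost}(p)/\operatorname{opt}_0\ge1+1/b-o(1)$. Taking $b$ small proves part 2.

For part 3, apply Proposition 5 with $r_j=j$ and $c_j=1+j\eta$, where $\eta>0$. Let $C_j=c_1+\dots+c_j$, and take $\delta$ so small that $(1-\delta)(C_j+\eta)>C_j$ for all $j$. By Proposition 1 and induction, a backward greedy flag has $\operatorname{cost}(F_{D-j})\le C_j$.

Let $I$ be its bid set. If $j$ were the least index outside $I$, then $\operatorname{pay}_I(j)\ge C_j+\eta$, contradicting this bound. So $I=[m]$, and
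$$\operatorname{cost}(F_{D-m})\ge(1-\delta)m,\qquad\operatorname{opt}_{D-m}\le1+m\eta .$$
Let $\eta$ and $\delta$ tend to $0$. ∎
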